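# A Level-Uniform Continuity Correction for Rare Events of Reflecting Brownian Motions with $\mathcal M$-Matrix Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semimartingale reflecting Brownian motion (SRBM) in an orthant of any dimension, with a nondegenerate covariance matrix and a nonsingular $\mathcal M$-matrix of reflection. The event of interest is that, from a fixed starting point, the sum of the coordinates reaches $n$ before it falls to a fixed positive level. Simulation algorithms replace the SRBM by its Euler scheme with step $\Delta$. We ask whether $\Delta$ must shrink as the event becomes rarer, and show that it need not: the relative bias is $O(\sqrt\Delta)$ uniformly in $n$. An explicit shift of the starting point and of the two levels reduces the relative bias to $O(\Delta^{1/2+\kappa})$ for some $\kappa>0$, again uniformly in $n$. The shift depends only on $\Delta$ and the covariance matrix.

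## 1 Introduction

Reflecting diffusions describe systems whose state cannot leave a given region. The main example is the vector of queue lengths of an open network in heavy traffic, which is approximated by the SRBM of Harrison and Reiman [10]. Its overflow probabilities are seldom explicit and are usually estimated by simulating a process on a time grid. Since these probabilities are exponentially small, the error due to the grid must be measured in relative terms.

Leder, Liu and Wang [12] constructed splitting algorithms for the probability $p_n$ that the sum of the coordinates reaches $n$ before it falls to a small level. Their estimators are unbiased for the corresponding probability $p_n^\Delta$ of the Euler scheme. For an $\mathcal M$-matrix and a negative drift, their Proposition 5.2 gives a relative error $O(n\Delta^\gamma)$, $\gamma<1/2$, after both probabilities are maximized over a set of starting points. They leave the same bound for a given starting point open [12, (5.3)].

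Either bound requires the grid to be refined polynomially in $n$. Refinement is indeed necessary in a related problem. Bisewski, Crommelin and Mandjes [4] showed that an equidistant grid needs of order $n^2$ points to detect, with small relative bias, a crossing of level $n$ by Brownian motion on $[0,1]$.

In one dimension the effect of the grid is well understood. Siegmund [16] and Broadie, Glasserman and Kou [6] showed that discrete monitoring acts as a shift of the barrier by $0.5826\sqrt\Delta$ for unit variance. Asmussen, Glynn and Pitman [1] found the same constant in the error of reflected Brownian motion; see [2, 5] for Lévy processes. Gobet and Menozzi [9] extended the barrier shift to stopped diffusions without reflection in a fixed smooth domain, with absolute error $o(\sqrt\Delta)$. For oblique reflection in an orthant, pathwise bounds of order $\sqrt{\Delta\log(1/\Delta)}$ hold on a fixed time interval (see, e.g., [7]). These results do not cover a path that is conditioned on an exponentially rare event and may spend a time of order $n$ along the faces and edges of an orthant.

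In this work we ask whether the bias depends on the rarity of the event at all. For nonsingular $\mathcal M$-matrices and nondegenerate covariance, we prove that $|p_n^\Delta/p_n-1|\le C\sqrt\Delta$ with $C$ independent of $n$. This contains [12, (5.3)], removes the factor $n$ and attains the optimal exponent. We also identify the term of order $\sqrt\Delta$ and remove it. To our knowledge, no continuity correction was previously available for these exit probabilities, even at a fixed level.

The reason for the uniformity is that reflection errors do not accumulate. The error at time $t$ is a geometrically weighted sum of errors made at nested last visits to the faces. Related chains of boundary times occur in the study of derivatives of the Skorokhod map by Mandelbaum and Ramanan [14] and Lipshutz and Ramanan [13]. Our main estimate shows that conditioning on the rare event has a bounded effect on the path near these visits, however far in the past they lie.

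Section 2 defines the process and its discretization, and Section 3 states the main results. Section 4 states the path estimates on which they rest. Sections 5 and 6 contain examples and a discussion. The proofs are in Section 7.

We use the following notation. For $x\in\mathbb R^d$, $|x|=\sum_i|x_i|$. Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$ and $\mathbb N_0=\{0,1,\dots\}$. For a path $\omega$, $\operatorname{osc}(\omega,J)=\sup_{s,t\in J}|\omega(t)-\omega(s)|$. The positive constants $C$ and $c$ may change from line to line.

## 2 Problem formulation

Let $X$ be a driftless $d$-dimensional Brownian motion with covariance matrix $\Sigma$ and filtration $\{\mathcal F_t\}$, and let $\psi(t)=X(t)+\theta t$. The SRBM started at $z\in\mathbb R^d_+$ is
$$Z(t)=z+\psi(t)+RY(t)\ge0,$$
where each $Y_i$ is nondecreasing, starts at $0$, and increases only when $Z_i=0$.

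**Assumption 2.1.** $\Sigma$ is positive definite and $R$ is a nonsingular $\mathcal M$-matrix.

Rescaling the columns of $R$ does not change $Z$. We therefore write $R=I-Q$, where $Q\ge0$ has zero diagonal and spectral radius less than one. No sign condition on $\theta$ is needed.

Let $\underline t=\Delta\lfloor t/\Delta\rfloor$. The Euler scheme $Z^\Delta$ solves the same Skorokhod problem for the step path $z+\psi(\underline t)$. For $0<a<|z|<b$, let
$$\tau=\inf\{t:|Z(t)|\notin(a,b)\},\qquad p(z;a,b)=\mathbb P(|Z(\tau)|=b).$$
Let $p^\Delta(z;a,b)$ be the probability that $|Z^\Delta|$ enters $[b,\infty)$ before $[0,a]$. The probabilities in [12] correspond to $a=\epsilon$ and $b=n$.

**Definition 2.1.** For $K\ge1$, the data $(\theta,z,a,b)$ are *$K$-admissible* if $|\theta|\le K$, $|z|\le K$, and each of $a$, $|z|-a$ and $b-|z|$ is at least $1/K$.

There is no upper bound on $b$. Unless stated otherwise, constants depend only on $(R,\Sigma,K)$.

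We use four standard facts.

**(F1) Continuity** [10], [18, Chapter 14]. The Skorokhod map is Lipschitz in the uniform norm on càdlàg paths, with a constant independent of the time horizon. In particular, $\operatorname{osc}(Z,J)\le C\operatorname{osc}(\psi,J)$. The regulator $y$ of an input path $x$ satisfies $y_i(t)=\sup_{s\le t}[(Qy)_i(s)-x_i(s)]^+$.

**(F2) Monotonicity** [11]. The reflected path is nondecreasing in its starting point.

**(F3) Steering.** Fix $c_0,C_0>0$. Let $0<s\le1$, and let $y,y'\in\mathbb R_+^d$ satisfy $|y-y'|\le C_0s$. With probability bounded below uniformly in $s,y,y'$, the process started at $y$ follows the segment from $y$ to $y'$ during $[0,s^2]$, to accuracy $c_0s$. Indeed, by (F1) it suffices that $\psi$ stay in a tube around the corresponding linear path.

**(F4) A free coordinate.** Write $X_j$ as a linear combination of $(X_i)_{i\ne j}$ plus an independent nondegenerate Brownian motion $W_j$. Let $Z^{s,j}$ start from $Z(s)$ at time $s$ and be reflected only on the faces $i\ne j$. It agrees with $Z$ until $Z_j$ vanishes. Its coordinates $i\ne j$, and the process
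$$\mathbf 1\cdot Z^{s,j}(t)-\bigl(W_j(t)-W_j(s)\bigr),$$
are determined by $Z(s)$ and $(X_i)_{i\ne j}$.

## 3 Bias of the discrete approximation

### 3.1 Continuity correction

Put
$$\delta=\sqrt\Delta,\qquad \beta=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826,\qquad \sigma=\bigl(\sqrt{\Sigma_{ii}}\bigr)_{i\le d},\qquad \sigma_0=\sqrt{\mathbf 1\cdot\Sigma\mathbf 1}.$$
Suppose $z\ge\beta\delta\sigma$. The *corrected scheme* $\hat Z$ is the Euler scheme started at $z$ and reflected in the translated orthant $\beta\delta\sigma+\mathbb R_+^d$. It succeeds when $|\hat Z|\ge b-\beta\delta\sigma_0$ and fails when $|\hat Z|\le a+\beta\delta\sigma_0$, whichever comes first. Its probability of success is
$$\hat p=p^\Delta\bigl(z-\beta\delta\sigma;\ a-\beta\delta(|\sigma|-\sigma_0),\ b-\beta\delta(|\sigma|+\sigma_0)\bigr).$$

**Theorem 3.1.** Under Assumption 2.1, for every $K\ge1$ there are $C,\kappa,\Delta_0>0$ such that
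$$\left|\frac{\hat p}{p(z;a,b)}-1\right|\le C\Delta^{1/2+\kappa}$$
for all $\Delta\le\Delta_0$ and all $K$-admissible data with $z\ge\beta\delta\sigma$.

To pass to the uncorrected scheme we need a continuity property of $p$.

**Proposition 3.1.** Under Assumption 2.1, let the data be $K$-admissible and let $z'\in\mathbb R^d_+$. If $x=|z-z'|+|a-a'|+|b-b'|\le c$, then
$$\left|\frac{p(z';a',b')}{p(z;a,b)}-1\right|\le Cx.$$

**Theorem 3.2.** Under Assumption 2.1, for every $K\ge1$ there are $C,\kappa,\Delta_0>0$ such that, for all $\Delta\le\Delta_0$ and all $K$-admissible data,
$$\left|\frac{p^\Delta(z;a,b)}{p\bigl(z+\beta\delta\sigma;\ a+\beta\delta(|\sigma|-\sigma_0),\ b+\beta\delta(|\sigma|+\sigma_0)\bigr)}-1\right|\le C\Delta^{1/2+\kappa}\tag{3.1}$$
and
$$\left|\frac{p^\Delta(z;a,b)}{p(z;a,b)}-1\right|\le C\sqrt\Delta.\tag{3.2}$$

In Theorem 3.2 the starting point may lie on a face or an edge of the orthant.

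### 3.2 Estimation of rare event probabilities

Consider any unbiased estimator of the discretized probability, such as the splitting and RESTART estimators of [12]. Its relative mean square error is a relative variance plus a squared relative bias. In the setting above, the second term is at most $C\Delta$ at every level. It is at most $C\Delta^{1+2\kappa}$ if the same program is run with the shifted inputs that define $\hat p$. The step can therefore be chosen from the required accuracy alone.

## 4 Path estimates

From now on Assumption 2.1 holds, the data are $K$-admissible, $\Delta$ is small and $p=p(z;a,b)$. Statements involving $\hat Z$ assume $z\ge\beta\delta\sigma$.

### 4.1 Last visits to the faces

Let $u(y)$ and $\hat u(y)$ be the success probabilities of $Z$ and $\hat Z$ started at $y$. They equal $1$ and $0$ on the respective success and failure sets. For a constant $A$ and a number $\bar p\ge p$, define
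$$e_t=\exp\Bigl(-\int_0^t1\{|Z(s)|\notin(a,b)\}\,ds\Bigr),\qquad f(y)=e^{-A\left||y|-b\right|}+\bar p\,e^{-A|y|}.$$
The weight $f$ measures how much an error at $y$ can affect the outcome. Note that $e_t=1$ on $\{\tau>t\}$ and that $\log f$ is $A$-Lipschitz.

**Lemma 4.1.**

(i) For all $y$, $u(y)\le e^{C(1+|y|)}p$ and $\hat u(y)\le e^{C(1+|y|)}\hat p$.

(ii) If $A$ is large enough, then $\sum_{t\in t_0+\mathbb N_0}\mathbb E[e_tf(Z(t))]\le C\bar p$ for every $t_0\in[0,1)$.

We fix such an $A$. For $1/h\in\mathbb N$ and a family of random variables $\xi_t$, write
$$\langle\xi_t\rangle=\frac h{\bar p}\sum_{t\in h\mathbb N_0}\mathbb E[e_tf(Z(t))\,\xi_t].$$
Thus $\langle1\rangle\le C$. We write $\langle\xi_t;E_t\rangle$ for $\langle\xi_t1_{E_t}\rangle$. Let $P_t$ be the semigroup of $Z$.

**Lemma 4.2.** For measurable $V\ge0$, $l\in\mathbb N$ and $x,x'\in\mathbb R^d_+$ with $|x-x'|\le l$,
$$P_1V(x')\le C^lP_{1+l}V(x).$$

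Let $w=(F^1,\dots,F^j)$ be a word whose letters are sets of the form $\{y:y_i\le x\}$ with $0\le x\le1$. Define the nested last visits
$$g_0(t)=t,\qquad g_m(t)=\sup\{0\le s\le g_{m-1}(t):Z(s)\in F^m\},\qquad g_w(t)=g_j(t),$$
with $\sup\emptyset=-\infty$. The next result is the source of the uniformity in $b$.

**Proposition 4.1.** For $s\in\mathbb N_0$, let $\Phi_s\ge0$ be $\mathcal F_{s+2}$-measurable with $\mathbb E[\Phi_s^2\mid\mathcal F_{(s-2)^+}]\le\varphi^2$. Put $\Phi_{-\infty}=0$. Then, for every word $w$ of length $j\ge0$,
$$\bigl\langle\Phi_{\lfloor g_w(t)\rfloor}\bigr\rangle\le C^{j+1}\varphi.$$

### 4.2 Local estimates

By Brownian scaling and a change of $K$, we may assume that $\Delta$ is a power of $2$. Let $\lambda=\log(1/\Delta)$. Let $\varepsilon\in(0,1/2000]$; it is fixed at the end of the proof. Choose powers of $2$, each within a factor two of the indicated value,
$$\eta\approx\Delta^{1/1000},\qquad h\approx\Delta^\varepsilon,\qquad \ell\approx\lambda^{-4}.$$
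Put
$$r=\lambda^2\delta,\qquad r'=\lambda^3\delta,\qquad \rho=\lambda^2\sqrt\eta,\qquad \rho_0=\lambda^2\sqrt h.$$
The intervals of the grids $\eta\mathbb N_0$ and $h\mathbb N_0$ are called *fine cells* and *coarse cells*.

The symbol $\lesssim$ means inequality up to a factor $C\lambda^C$, for small $\Delta$. A quantity is *negligible* if it is $O(\Delta^m)$ for every $m$. The path is *tame* on $J$ if
$$\operatorname{osc}(\psi,J')+\operatorname{osc}(Z,J')\le\lambda|J'|^{1/2}$$
for every interval $J'\subset J$ of length at least $\Delta$. By (F1), on an interval of bounded length this fails with negligible probability, conditionally on the past.

Given $k\in\mathbb N$, call $s\in\eta\mathbb N_0$ a *corner time* if both of the following hold.

- Two coordinates of $Z(s)$ are at most $4\rho$.
- There are $j\le k$ and times $t_1\le\dots\le t_{j+1}=s+h$, with $t_1\in[s,s+\eta]$, such that on each $[t_m,t_{m+1}]$ some coordinate of $\psi$ stays at or above its value at $t_m$.

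**Lemma 4.3.** There are $\kappa_0\in(0,1/2)$ and $c_1>0$, independent of $\varepsilon$, with the following property. If $k\le c_1\lambda$, then from every starting point the probability of a corner time in $[0,3]$ is $\lesssim\eta^{\kappa_0/2}h^{-1/2}$.

The next lemma shows that a path which barely touches a level rarely does so near a face.

**Lemma 4.4.** Let $s\in\ell\mathbb N$, $x\in\mathbb R$, $Z'=Z^{s-\ell,j}$ and $U=\pm\mathbf 1\cdot Z'$. Let $\mathcal N$ count the coarse cells $[t,t+h]\subset[s,s+\ell]$ for which
$$\min_{i\ne j}Z_i'(t)<\rho_0,\qquad U(t)\ge x-\frac{\rho_0}2,\qquad \max_{[t,t+h]}U\ge x-r',\qquad \max_{[s,s+2\ell]}U\le x+r'.$$
Then $\mathbb E[\mathcal N\mid\mathcal F_{s-\ell}]\lesssim\delta h^{\kappa_2}+\Delta h^{-4}$ for some $\kappa_2>0$.

Let $\mathsf B$ be a two-sided standard Brownian motion in $\mathbb R^3$, and let $\mathsf U$ be independent and uniform on $[0,1]$. Put $\chi=\min_{m\in\mathbb Z}\|\mathsf B(\mathsf U+m)\|_2$. By [1], $\mathbb E\chi=\beta$. We need a conditional form of the limit theorem of [1], with a rate.

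**Lemma 4.5.** Let $\alpha=1/100$ and let $W$ be a standard Brownian motion on $[0,1]$. Condition on $W(0)-\min W=x_-$ and $W(1)-\min W=x_+$, where $x_\pm\in[N^{-\alpha},N^\alpha]$. Then
$$\chi_N=\sqrt N\Bigl(\min_{0\le m\le N}W(m/N)-\min W\Bigr)$$
can be coupled with $\chi$ so that $\mathbb P(|\chi_N-\chi|>N^{-\alpha})\le CN^{-\alpha}$.

**Lemma 4.6.** Let $M$ and $M^\Delta$ be the maxima of $\mathbf 1\cdot\psi$ over $[0,h]$ and over $[0,h]\cap\Delta\mathbb N_0$. For measurable $v:\mathbb R^d\to[0,1]$, $x>0$ and $|q|\le r'$, put
$$\mathcal E=\mathbb E\Bigl[\bigl(1\{M\ge x\}-1\{M^\Delta+\beta\delta\sigma_0\ge x+\mathbf 1\cdot q\}\bigr)\,v(\psi(h)-q)\Bigr].$$
Then $|\mathcal E|\lesssim\delta h^{-1/2}$. If $x\ge\rho$, then
$$|\mathcal E-\phi(x,v)\,\mathbf 1\cdot q|\lesssim\delta\eta/h,$$
where $0\le\phi(x,v)\le Ch^{-1/2}$ does not depend on $q$. The same holds with $-\mathbf 1$ in place of $\mathbf 1$.

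### 4.3 The error in the regulator

Let $\hat Y$ be the regulator of $\hat Z$, and let $D=Y-\hat Y$. At grid times, $Z-\hat Z=RD$. Part (ii) below says that translating the orthant centers this error.

**Proposition 4.2.** There is $\kappa_1\in(0,1/1000]$, independent of $\varepsilon$, such that the following hold.

(i) For every fixed $C$, $\langle e^{C|D(t)|};\,|D(t)|>r\rangle$ is negligible.

(ii) If $\phi$ is measurable, $|\phi|\le1$, and $\phi$ vanishes off $\{y\ge\rho_0\mathbf 1\}$, then
$$\bigl|\langle\phi(Z(t))D(t);\,\tau>t\rangle\bigr|\lesssim\delta\,\Delta^{\kappa_1}h^{-1/2}.$$

(iii) $\langle1;\ \tau>t,\ \operatorname{dist}(|Z(t)|,\{a,b\})<\rho\rangle\lesssim\Delta^{\kappa_1}h^{-1/2}$.

## 5 Examples

Let $d=1$, $\Sigma=1$ and $\theta=-1/2$. Then $p=(e^z-e^a)/(e^b-e^a)$, and (3.1) gives
$$\frac{p^\Delta}{p}-1=\beta\sqrt\Delta\left(\frac{e^z}{e^z-e^a}-\frac{2e^b}{e^b-e^a}\right)+o(\sqrt\Delta).$$
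The coefficient is nonzero in general, so the exponent in (3.2) cannot be improved.

Both numerical examples of [12] satisfy Assumption 2.1. The first has a drift with a positive coordinate, so it lies outside their Proposition 5.2. The shifts in (3.1) are as follows.

| $\Sigma$ | Shift of $z$ | Shift of $a$ | Shift of $b$ |
|---|---|---|---|
| $[1,0;\,0,1]$ | $(0.583,\,0.583)\,\delta$ | $0.341\,\delta$ | $1.989\,\delta$ |
| $[2,1,1;\,1,2,1;\,1,1,3]$ | $(0.824,\,0.824,\,1.009)\,\delta$ | $0.556\,\delta$ | $4.758\,\delta$ |

## 6 Discussion

Under Assumption 2.1, the Euler scheme behaves to first order like an SRBM in a translated orthant, observed with slightly wider barriers. This description is equally accurate at all levels.

The exponent $\kappa$ given by the proof is small, and we have not determined its best value. The constants are not explicit and depend on the dimension. The results concern bias only and do not change the variance analysis of a simulation algorithm. The sign condition $Q\ge0$ is used in (F2) and throughout the proof of Proposition 4.2. We do not know whether the theorems hold for every Lipschitz Skorokhod map.

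## 7 Proofs

### 7.1 Proofs for Section 4.1

**Proof of Lemma 4.1.** (i) On each of $l$ successive unit intervals, steer the process from its current position $x$ towards $x+2\mathbf 1$. With probability at least $c^l$ it avoids the failure set and ends above $l\mathbf 1$. By (F1) the same holds for $\hat Z$. Take $l=\lceil|y|\rceil+1$ and use that $u$ and $\hat u$ are nondecreasing, by (F2).

(ii) Kill $Z$ at rate one while $|Z|\notin(a,b)$, and let $T$ be the killing time. Then $e_t$ is the conditional probability of $\{T>t\}$ given the path.

Let $\mu$ be the supremum, over $|y|\le a$, of the probability of reaching level $b$ before $T$ from $y$. Steering towards the origin shows that from such a point the process is killed before reaching level $|z|$ with probability at least $c$. By (i), $\mu\le(1-c)(Cp+\mu)$, so $\mu\le Cp$. Hence
$$\mathbb P(|Z(T)|\ge b)\le p+\mu\le Cp.$$

Let $l\in\mathbb N$. From a point with $||y|-b|\le l$, steering upwards shows that the process is killed above level $b$ within time $l+3$ with probability at least $c^l$. Therefore
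$$\sum_{t\in t_0+\mathbb N_0}\mathbb P\bigl(T>t,\ ||Z(t)|-b|\le l\bigr)\le c^{-l}(l+3)\,\mathbb P(|Z(T)|\ge b)\le C^lp.$$
Steering towards the origin gives in the same way $\sum_t\mathbb P(T>t,\ |Z(t)|\le l)\le C^l$. Take $A>\log C+1$ and sum over $l$. ∎

**Proof of Lemma 4.2.** We use the iteration familiar from Carleson estimates [15]. A Harnack inequality for oblique reflection in the quadrant appears in [3].

By chaining along the segment from $x'$ to $x$, it suffices to take $l=1$. By monotone convergence we may take $V$ bounded. Put $v(t,y)=P_tV(y)$ and suppose $v(2,x)\le1$. In the open orthant, $v$ is a nonnegative solution of a heat equation with constant coefficients.

By (F3) there is $x^*$ within distance one of $x+2\mathbf 1$ such that $v(7/4,x^*)\le C$. Apply the interior parabolic Harnack inequality along a chain of $O(\log(1/s))$ balls with geometrically growing radii. This gives a constant $N_1$ such that, for $0<s\le1/4$,
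$$v(t,y)\le Cs^{-N_1}\qquad\text{if }\tfrac12\le t\le1,\quad|y-x|\le3,\quad y\ge s\mathbf 1.$$

By (F3), from any $y$ the process has probability at least $c$ of staying within $Cs$ of $y$ up to time $s^2$ and ending above $s\mathbf 1$. Optional stopping gives
$$v(t,y)\le Cs^{-N_1}+(1-c)\sup\{v(t',y'):t-s^2\le t'\le t,\ |y'-y|\le Cs\},$$
provided this cylinder lies in $[\frac12,1]\times\{|y'-x|\le3\}$. Iterate from $(1,x')$ with $s_m=s_0/m^2$, where $s_0$ is small enough to keep all the cylinders in that set. Since $v$ is bounded,
$$v(1,x')\le C\sum_{m\ge1}(1-c)^{m-1}s_m^{-N_1}\le C.\qquad∎$$

**Proof of Proposition 4.1.** Fix $t_0\in[0,1)$ and let $t$ range over $t_0+\mathbb N_0$. It suffices to show that
$$\sum_t\mathbb E\bigl[e_tf(Z(t))\Phi_{\lfloor g_j(t)\rfloor}\bigr]\le C^{j+1}\varphi\bar p.$$

Suppose $g_j>-\infty$. Let $m$ be the largest index with $g_{m-1}-g_m>3$, and let $m=0$ if there is none. Then $g_m-3j\le g_j\le g_m$. We treat each value of $m$ separately.

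Let $L=3j+4$. For an integer $s\ge2$, put
$$s'=(s-L)^+,\qquad \omega_s=\operatorname{osc}(Z,[s',s]),\qquad \Phi_s^*=\sum_{l=(s-2-3j)^+}^{s-2}\Phi_l.$$
The variable $\Phi_s^*$ is $\mathcal F_s$-measurable, and it dominates $\Phi_{\lfloor g_j\rfloor}$ when $s=\lfloor g_m\rfloor+2$. By (F1) and the Cauchy–Schwarz inequality, for each fixed $C'$,
$$\mathbb E[\Phi_s^*e^{C'\omega_s}\mid\mathcal F_{s'}]\le C^L\varphi.\tag{7.1}$$
Each value of $s'$ comes from at most $L+1$ values of $s$.

If $m=0$, then $s=\lfloor t\rfloor+2$ and $e_tf(Z(t))\le e_{s'}f(Z(s'))e^{A\omega_s}$. The bound follows from (7.1) and Lemma 4.1.

Now let $m\ge1$, and define
$$V(y)=\sum_t\mathbb E_y\bigl[e_tf(Z(t));\ g_{m-1}(t)>0,\ g_m(t)=-\infty\bigr].$$
If $s=\lfloor g_m\rfloor+2$, then $Z$ visits $F^m$ during $[s',s]$. Moreover $g_{m-1}>s+1$, and $Z$ avoids $F^m$ on $[s+1,g_{m-1}]$. By the Markov property at time $s+1$, the contribution of this $m$ is at most
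$$\sum_s\mathbb E\bigl[e_{s'}\Phi_s^*\,P_1V(Z(s));\ Z\text{ visits }F^m\text{ during }[s',s]\bigr].\tag{7.2}$$

We replace the path on $[s',s+1]$ by a longer piece that also visits $F^m$. Suppose that $l-1\le\omega_s<l$ and that the visit in (7.2) occurs. Then $x=Z(s')$ is within distance $l+1$ of the face contained in $F^m$. With probability at least $c^l$, the corresponding coordinate of $\psi$ falls by more than $l+1$ in time $l$, while $\psi$ oscillates by at most $Cl$. On this event the process started at $x$ visits $F^m$ and stays within $Cl$ of $x$.

Apply Lemma 4.2 at the endpoint of that piece. We obtain an integer $n_l\le Cl$, depending only on $l$, such that
$$P_1V(Z(s))\le C^lU_l(Z(s')),\qquad U_l(x)=\mathbb E_x\bigl[e_{n_l}V(Z(n_l));\ Z\text{ visits }F^m\text{ during }[0,n_l]\bigr].$$
Here we also used $e_{n_l}\ge e^{-n_l}$.

Every path counted by $\mathbb E[e_{s'}U_l(Z(s'))]$ has $g_m(t)\in[s',s'+n_l]$. For a given path and $t$, this holds for at most $n_l+1$ values of $s'$. Hence
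$$\sum_{s'\in\mathbb N_0}\mathbb E[e_{s'}U_l(Z(s'))]\le(n_l+1)\sum_t\mathbb E[e_tf(Z(t))]\le Cl\bar p.$$
By (7.1), the sum (7.2) is at most $C^L\varphi\bar p\sum_l l\,C_*^{\,l}e^{-C'(l-1)}$, where $C_*$ does not depend on $C'$. The series converges for large $C'$. ∎

### 7.2 Proofs for Section 4.2

**Proof of Lemma 4.3.** As in the study of Brownian cone points [8], we multiply a backward and a forward probability. The two conditions that define a corner time are independent.

*The first condition.* We claim that for $\eta\le s\le3$ it has probability $\lesssim(\eta/s)^{1/2+\kappa_0}$. We may assume that $\sqrt s>4\rho$ and that the path is tame.

Round each coordinate of $Z(s)$ up to a number $4\rho2^i$ with $i\ge0$, cap it at $\sqrt s$, and sort the results:
$$4\rho=x_1=x_2\le\dots\le x_d\le x_{d+1}:=\sqrt s.$$
There are $\lesssim1$ possible values and orderings, so we fix one.

Suppose that $m\ge2$ and $x_{m+1}\ge\lambda^2x_m$, and let $S$ index the $m$ smallest coordinates. The other coordinates are positive on $[s-(x_{m+1}/4\lambda)^2,s]$. Since $R_{SS}^{-1}\ge0$, for $s-t$ in this interval,
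$$R_{SS}^{-1}\bigl(\psi_S(s-t)-\psi_S(s)\bigr)=R_{SS}^{-1}\bigl(Z_S(s-t)-Z_S(s)\bigr)+Y_S(s)-Y_S(s-t)\ge-Cx_m\mathbf 1.$$
By tameness,
$$R_{SS}^{-1}\bigl(\psi_S(s-t)-\psi_S(s-x_m^2)\bigr)\ge-C\lambda x_m\mathbf 1\qquad\text{for }x_m^2\le t\le(x_{m+1}/4\lambda)^2.$$

Two of these inequalities confine a nondegenerate planar Brownian motion to a wedge. After a linear map that makes the motion standard, the wedge has an angle $\vartheta<\pi$. From distance $y$ of the apex, the probability of remaining in it for time $T$ is at most $C(y/\sqrt T)^{\pi/\vartheta}$ [17]. By Girsanov's theorem and Hölder's inequality, a bounded drift lowers the exponent by an arbitrarily small amount.

The last displayed event therefore has probability $\lesssim(x_m/x_{m+1})^{1+2\kappa_0}$ for some $\kappa_0\in(0,1/2)$. When $x_{m+1}<\lambda^2x_m$ this bound holds for any event. Different $m$ involve disjoint time intervals, so multiplying over $m=2,\dots,d$ proves the claim. Summing over $s\in\eta\mathbb N_0\cap[0,3]$, the expected number of times that satisfy the first condition is $\lesssim\eta^{-1/2+\kappa_0}$.

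*The second condition.* Let $B\ge2$ and $T_i=B^i\eta$, and let $n$ be the largest integer with $T_n\le h$. Let $E_i$ be the event that on $[s+T_i,s+T_{i+1}]$ some coordinate of $\psi$ stays at or above its minimum over $[s,s+T_i]$. Under the second condition, $E_i$ occurs whenever $(s+T_i,s+T_{i+1})$ contains no $t_m$. Hence at least $n-k$ of $E_0,\dots,E_{n-1}$ occur.

Put $\omega_i=1+\operatorname{osc}(\psi,[s,s+T_i])/\sqrt{T_i}$. Then
$$\mathbb P(E_i\mid\mathcal F_{s+T_i})\le C\omega_iB^{-1/2},\qquad \omega_{i+1}\le B^{-1/2}\omega_i+\omega',$$
where $\omega'$ is independent of $\mathcal F_{s+T_i}$ and its moments are bounded uniformly in $B$. With $\gamma=\kappa_0/8$, Hölder's inequality gives
$$\mathbb E\bigl[\omega_{i+1}B^{(1/2-\gamma)1_{E_i}}\mid\mathcal F_{s+T_i}\bigr]\le C_1\omega_i,$$
with $C_1$ independent of $B$. Fix $B$ with $B^\gamma\ge C_1$. Iteration and Markov's inequality bound the probability of the second condition by $C(\eta/h)^{1/2-2\gamma}B^{k/2}$.

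Choose $c_1$ so that $B^k\le\eta^{-\kappa_0/2}$, and multiply the two estimates. ∎

**Proof of Lemma 4.4.** We work conditionally on $\mathcal F_{s-\ell}$. By (F4), the increment $\nu=W_j(s)-W_j(s-\ell)$ enters $U$ on $[s,\infty)$ as an independent additive constant.

If $\mathcal N\ge3$, then two nonadjacent cells have maxima within $r'$ of $x$. For a given pair, use $\nu$ and the increment of $W_j$ over a cell between them. This bounds the probability by $Cr'^2/h$. Hence $\mathbb E[\mathcal N;\mathcal N\ge3]\lesssim\Delta h^{-4}$.

Let $\mathcal K$ be the set of $t\in h\mathbb N_0\cap[s,s+\ell)$ with $\min_{i\ne j}Z'_i(t)<\rho_0$. It does not depend on $W_j$. Define
$$E=\Bigl\{\mathcal K\ne\emptyset,\ \max_{\mathcal K}U\ge\max_{[s,s+2\ell]}U-\rho_0\Bigr\}.$$
This event does not involve $\nu$. If $\mathcal N\ge1$, then $E$ occurs and $\max_{[s,s+2\ell]}U$ is within $r'$ of $x$. Thus
$$\mathbb P(\mathcal N\ge1)\le Cr'\ell^{-1/2}\,\mathbb P(E).$$
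It remains to show that $\mathbb P(E)\le Ch^{\kappa_2}$.

Consider the integers $m$ with $h^{1/2}\le2^{-m}\le h^{1/4}$. Their number $n$ is of order $\log(1/h)$. For $t\in h\mathbb N_0\cap[s,s+\ell)$, divide $[t+2^{-m},t+2^{1-m}]$ into $2N_0$ equal pieces. We say that $m$ is

- *open* for $t$ if $\min_{i\ne j}Z'_i\ge\rho_0$ throughout one of the pieces;
- *calm* for $t$ if $\omega_m:=2^{m/2}\operatorname{osc}(\psi,[t,t+2^{1-m}])\le C_0$.

Since $\rho_0=o(2^{-m/2})$, each of the $N_0$ disjoint pairs of consecutive pieces gives an independent chance, by (F3), of making $m$ open. Each chance is at least a constant independent of $N_0$, and the trials are independent across $m$. For large $N_0$, at least $3n/4$ scales are therefore open, except with probability $h^2$.

Next, $\omega_m\le\sum_{l\ge m}2^{(m-l)/2}\omega'_l$, where the variables $\omega'_l=2^{l/2}\operatorname{osc}(\psi,[t+2^{-l},t+2^{1-l}])$ are independent and have uniformly Gaussian tails. Hence $\mathbb E\exp(\sum_m\omega_m)\le e^{Cn}$. For large $C_0$, at least $3n/4$ scales are calm, except with probability $h^2$. Outside an event of probability $2h$, every $t$ thus has at least $n/2$ scales that are both open and calm.

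Condition on $(X_i)_{i\ne j}$ and on the values of $W_j$ on $\mathcal K$. This determines the first maximizer $t^*$ of $U$ on $\mathcal K$. For each scale $m$ that is open for $t^*$, it also determines the first piece $J_m$ that makes $m$ open. These pieces have disjoint interiors and do not meet $\mathcal K$.

Condition further on $W_j$ outside their interiors. The value of $U$ at the midpoint of $J_m$ is then $\Theta_m+\nu_m$, where $\Theta_m$ is known and the $\nu_m$ are independent centered Gaussian variables of variance $c2^{-m}$. If $m$ is also calm, then $\Theta_m\ge U(t^*)-C2^{-m/2}$ by (F1).

Each $m$ satisfying this last inequality gives an independent chance, bounded below, that $\Theta_m+\nu_m>U(t^*)+\rho_0$. This excludes $E$. Hence $\mathbb P(E)\le2h+(1-c)^{n/2}$. ∎

**Proof of Lemma 4.5.** Let $T$ be the time of the minimum, and put $T_-=T$, $T_+=1-T$ and $x=x_-+x_+$. We use Williams' decomposition, as in [1]. The conditional density of $T$ is
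$$\pi(t)=\frac{x_-x_+}{x\sqrt{2\pi}}\,(t(1-t))^{-3/2}\exp\Bigl(-\frac{(x_--xt)^2}{2t(1-t)}\Bigr).$$
Given $T$, the two sides of the path are independent three-dimensional Bessel bridges. With $\mathsf B$ independent of $T$ and a unit vector $\mathbf e$, we may write
$$W(T\pm s)-\min W=\|\mathsf B(\pm s)+sc_\pm\|_2,\qquad c_\pm=\frac{x_\pm\mathbf e-\mathsf B(\pm T_\pm)}{T_\pm},\qquad 0\le s\le T_\pm.$$

The formula for $\pi$ shows that $T_\pm\ge N^{-3\alpha}$ and $\|c_\pm\|_2\le N^{5\alpha}$, except with probability $O(N^{-1})$. It also gives $|\pi'|\le CN^{14\alpha}$. So the fractional part of $-NT$ can be made equal to $\mathsf U$, except with probability $CN^{14\alpha-1}$.

Put $y=N^{-1/2+\alpha}$ and $s_0=N^{-3/4}$. Except with probability $O(N^{-1})$, both the bridge and $\|\mathsf B\|_2$ are below $y$ at the grid point nearest to $T$.

At a grid point with $s_0\le s\le T_\pm/2$, the bridge is below $y$ with probability at most $Cy^3s^{-3/2}$. The same bound holds for $\|\mathsf B\|_2$ at every $s\ge s_0$. For $s\ge T_\pm/2$ the Gaussian vector defining the bridge has mean of norm at least $N^{-\alpha}/2$, so the probability is at most $Cy^3N^{3\alpha}$. The sum over all these grid points is at most
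$$CNy^3(s_0^{-1/2}+N^{3\alpha})\le CN^{-1/8+3\alpha}.$$

Outside these events both minima are attained at $s\le s_0$, and $|\chi_N-\chi|\le\sqrt N\,s_0N^{5\alpha}\le N^{-\alpha}$. ∎

**Proof of Lemma 4.6.** Let $\varphi_h$ be the density of $\psi(h)$. With $w=\mathbf 1\cdot y$, the joint density of $(M,\psi(h))$ is
$$\mathfrak p(m,y)=\varphi_h(y)\,\frac{2(2m-w)}{\sigma_0^2h}\exp\Bigl(-\frac{2m(m-w)}{\sigma_0^2h}\Bigr)1\{m\ge w\vee0\}.$$
For $m,m'>0$, scaling gives
$$\int\mathfrak p(m,y)\,dy\le\frac C{\sqrt h},\qquad \int|\mathfrak p(m',y+q)-\mathfrak p(m,y)|\,dy\le\frac{C(|m-m'|+|q|)}h.\tag{7.3}$$
On a tame path $0\le M-M^\Delta\le\lambda\delta$. Together with (7.3), this proves the first assertion.

Now let $x\ge\rho$ and $x'=x+\mathbf 1\cdot q$, and put $\phi(x,v)=\int\mathfrak p(x,y)v(y)\,dy$. By (7.3),
$$\mathbb E\bigl[(1\{M\ge x\}-1\{M\ge x'\})\,v(\psi(h)-q)\bigr]=\phi(x,v)\,\mathbf 1\cdot q+O(r'^2/h).$$
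Up to a negligible error, the rest of $\mathcal E$ is
$$\int_{|m-x'|\le r}\int v(y-q)\,\mathfrak p(m,y)\Bigl[1\{m\ge x'\}-\mathbb P\bigl(M-M^\Delta\le m-x'+\beta\delta\sigma_0\mid m,y\bigr)\Bigr]dy\,dm.$$

Given $\psi(h)$, the process $\mathbf 1\cdot\psi$ is a Brownian bridge, so we can apply Lemma 4.5 with $N=h/\Delta$. Since $m\ge\rho/2$, the pairs $(m,y)$ outside the range of that lemma have mass at most $CrN^{-\alpha}h^{-1/2}$. Replacing $M-M^\Delta$ by $\delta\sigma_0\chi$ on the remaining pairs costs the same order. Replacing $\mathfrak p(m,y)$ by $\mathfrak p(x',y)$ then costs $Cr^2/h$.

The remaining integral in $m$ differs negligibly from
$$\int_{\mathbb R}\bigl[1\{m\ge0\}-\mathbb P(\delta\sigma_0(\chi-\beta)\le m)\bigr]dm=\delta\sigma_0\,\mathbb E(\chi-\beta)=0.$$
Finally, $N^{-\alpha}\le\eta$. ∎

### 7.3 Proof for Section 4.3

**Proof of Proposition 4.2.**

*Step 1: pathwise bounds.* Apply the formula in (F1) to $\hat Y$, and use $-z_i-\psi_i+(QY)_i=Y_i-Z_i$. For every $t\ge0$ this gives
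$$D_i(t)=Y_i(t)\wedge\min_{s\le t,\ s\in\Delta\mathbb N_0}\bigl[Z_i(s)+Y_i(t)-Y_i(s)-\beta\delta\sigma_i+(QD)_i(s)\bigr].\tag{7.4}$$
The coordinatewise infimum $m\le0$ of $D$ on $[0,t]$ therefore satisfies $m\ge-\beta\delta\sigma+Qm$. Since $R^{-1}\ge0$,
$$D(t)\ge-C\delta\mathbf 1.\tag{7.5}$$

Let $\varpi(s)=|\psi(s)-\psi(\underline s)|$ and $\varpi(-\infty)=0$. If $Z_i$ has no zero in $[0,t]$, then $D_i(t)\le0$. Otherwise let $g$ be its last zero. Since $Z_i(g)=0\le\hat Z_i(g)$,
$$D_i(t)\le D_i(g)\le\varpi(g)+(QD)_i(g).$$
For $w=(i_1,\dots,i_j)$ put $Q_w=Q_{i_1i_2}\cdots Q_{i_{j-1}i_j}$, with $Q_w=1$ if $j=1$. Iterating, and using $Q^j\to0$, we get
$$D_i(t)\le\sum_{w:\,i_1=i}Q_w\,\varpi(g_w(t)),\tag{7.6}$$
where the index $i$ stands for the letter $\{y_i=0\}$.

Apply Proposition 4.1 with $\Phi_s=\exp(\sup_{[s,s+1]}\varpi/\delta)$ and $\varphi=C/\delta$. Sum over all words in the $2d$ letters $\{y_i=0\}$ and $\{y_i\le r'\}$. For a large constant $C_2$ and all $x\ge0$,
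$$\bigl\langle1;\ \varpi(g_w(t))>\delta(x+C_2|w|)\text{ for some }w\bigr\rangle\le Ce^{-x}/\delta,$$
where $|w|$ is the length of $w$. Outside this event, (7.5) and (7.6) give
$$|D(g_w(t))|\le C\delta(1+x+|w|)\tag{7.7}$$
for every word with $g_w(t)>-\infty$, including the empty word. This proves (i).

*Step 2: the error made in one fine cell.* For a fine cell $I=[s,s+\eta]$, let $\Xi_I$ record the increments of $\psi$ and $Y$ over $I$, and whether $|Z|$ stays in $(a,b)$ on $I$. Define
$$\xi_{I,i}=r\wedge\Bigl(\min_{I\cap\Delta\mathbb N_0}\psi_i-\min_I\psi_i-\beta\delta\sigma_i\Bigr)$$
if $Z_j(s)\ge\rho$ for all $j\ne i$ and $a+\rho\le|Z(s)|\le b-\rho$. Otherwise put $\xi_{I,i}=0$. Let $\bar\xi_{I,i}=\mathbb E[\xi_{I,i}\mid Z(s),\Xi_I]$.

In the first case, on a tame cell, $\Xi_I$ is a function of $Z(s)$, the increment of $\psi$, and $\min_I\psi_i-\psi_i(s)$. So the sign of $\bar\xi_{I,i}$ agrees with a function of these variables, except with negligible probability. Condition on them and apply Lemma 4.5 with $N=\eta/\Delta$. The variables $x_\pm$ fall outside the range of that lemma with probability at most $CN^{-\alpha}$. Hence
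$$\mathbb E\bigl[|\bar\xi_{I,i}|\mid\mathcal F_s\bigr]=\mathbb E\bigl[\xi_{I,i}\operatorname{sgn}\bar\xi_{I,i}\mid\mathcal F_s\bigr]\lesssim\delta N^{-\alpha}\lesssim\delta\eta^9.\tag{7.8}$$

*Step 3: good windows.* Let $k=\lfloor c_2\lambda\rfloor$ with $0<c_2\le c_1$. Call $s\in\mathbb N_0$ *good* if the following hold.

(a) The path is tame on $[(s-1)^+,s+2]$.

(b) For each $i$ and each $s'\in\eta\mathbb N_0\cap[s,s+1]$, let $T$ be the first time from $s'$ on with $Z_i\le r'$. If $T\le s+1$, then $Y_i(T+\eta)-Y_i(T)>r'$.

(c) There is no corner time in $[s,s+1]$.

(d) On no coarse cell in $[(s-1)^+,s+1]$ is the maximum or minimum of $|Z|$ within $\rho$ of $\{a,b\}$.

(e) $|\bar\xi_{I,i}|\le\delta\eta$ for every $i$ and every fine cell $I\subset[s,s+1]$.

We bound the failure probabilities given $\mathcal F_{(s-2)^+}$. That of (a) is negligible. The inequality in (b) holds if $\psi_i$ falls by more than $2r'$ during $[T,T+\eta]$, so (b) fails with probability $\lesssim\delta\eta^{-3/2}$. Lemma 4.3 covers (c), and (7.8) with Markov's inequality covers (e).

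For (d), assume the path is tame. A cell starting before time $\ell$ is far from both levels. If a cell starting at $t\ge\ell$ violates (d), then the largest coordinate of $Z(t-\ell)$ stays positive until $t+h$. By (F4), the violation has probability at most $C\rho\ell^{-1/2}$. So (d) fails with probability $\lesssim\sqrt\eta/h$.

Altogether, $s$ fails to be good with conditional probability $\lesssim\eta^{\kappa_0/2}/h$.

From now on the index $i$ stands for the letter $\{y_i\le r'\}$, and consecutive indices of a word are distinct. Let $E_t$ be the event that, for every word with $0\le|w|\le k$ and $g_w=g_w(t)>-\infty$, the integer $\lfloor g_w\rfloor$ is good and $|D(g_w)|\le r$. Proposition 4.1, and (7.7) with $x=c\lambda^2$, give
$$\langle1;E_t^c\rangle\lesssim C^k\eta^{\kappa_0/4}h^{-1/2}\le\eta^{\kappa_0/8}h^{-1/2},\tag{7.9}$$
provided $c_2$ is small. The event in (iii) violates (d) on the cell $[t-h,t]$, so (iii) follows.

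*Step 4: an exact recursion.* Work on $E_t\cap\{\tau>t,\ Z(t)\ge\rho_0\mathbf 1\}$. Let $w=(i_1,\dots,i_j)$ with $1\le j\le k$, and suppose $g_w>-\infty$. We first show that
$$Z_l(g_w)\ge3\rho\qquad\text{for }l\ne i_j.\tag{7.10}$$
By (a), $g_1<t-h$. On $(g_m,g_{m-1}]$ we have $Z_{i_m}>r'\ge Z_{i_m}(g_m)$, and $Y_{i_m}$ is constant. Since $Q\ge0$, it follows that $\psi_{i_m}\ge\psi_{i_m}(g_m)$ there. If (7.10) failed, the left endpoint of the fine cell containing $g_w$ would be a corner time. This contradicts (c).

Now write $w=w'i$, and suppose only that $g'=g_{w'}>-\infty$. Put $g=g_w$. If $g=-\infty$, then $Z_i>r'$ on $[0,g']$, and (7.4) and (7.5) give $D_i(g')=0$.

Suppose that $g>-\infty$, and let $I=[s,s+\eta]$ be the fine cell with $s\le g<s+\eta$. By (7.10), or by the condition on $Z(t)$ if $w'$ is empty, $Z_i(g')\ge3\rho$. Hence $g+2\eta<g'$ by (a). Since $Y_i$ is constant on $[g,g']$, property (b) gives
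$$Y_i(g)-Y_i(s)>r'.\tag{7.11}$$
The function $G=Z_i+Y_i(g')-Y_i$ thus exceeds $r'$ on $[0,g']\setminus I$, and also $Y_i(g')>r'$. Since $D_i(g')\le r$, (7.5) shows that the minimum in (7.4) for $D_i(g')$ is attained in $I$.

By (7.10), (a) and $|D(g)|\le r$, neither $Z$ nor $\hat Z$ is reflected on a face $l\ne i$ during $I$. Hence $(QD)_i$ and $G-\psi_i$ are constant on $I$. Moreover $\min_IG=0$, the minimum being attained at the last zero of $Z_i$ before $g'$. By (a), (d) and (7.10), the first case in the definition of $\xi_{I,i}$ applies and the truncation is inactive. Therefore
$$D_i(g')=\xi_{I,i}+(QD)_i(g).\tag{7.12}$$

*Step 5: centering.* Let $\mathcal G_t$ be generated by the $\Xi_I$ with $I\subset[0,t]$. Both $Z(t)$ and $\{\tau>t\}$ are $\mathcal G_t$-measurable.

Let $I_{(i)}$ be the last fine cell in $[0,t]$ on which $Y_i$ increases. Let $I_{w'i}$ be the last fine cell strictly before $I_{w'}$ on which $Y_i$ increases. These cells are $\mathcal G_t$-measurable. Define
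$$\tilde D_i(t)=\sum_{w:\,i_1=i,\ |w|\le k}Q_w\,\xi_{I_w,i_{|w|}},$$
omitting the terms for which $I_w$ does not exist. Then $|\tilde D(t)|\le Cr$ always. By the Markov property at the ends of the fine cells, $\mathbb E[\tilde D(t)\mid\mathcal G_t]$ is the same sum with $\bar\xi$ in place of $\xi$.

On the event of Step 4, (7.11) and induction show that $I_w$ is the cell containing $g_w$. Iterating (7.12) and using (e), we obtain on that event
$$|D(t)-\tilde D(t)|\le C\|Q^k\|r,\qquad \bigl|\mathbb E[\tilde D(t)\mid\mathcal G_t]\bigr|\le C\delta\eta.$$
Here $\|Q^k\|\le C\Delta^c$.

To prove (ii), replace $D(t)$ by $\tilde D(t)$, and then $\tilde D(t)$ by its conditional expectation given $\mathcal G_t$. The second replacement does not change the value. On $E_t$ use the last display, and on $E_t^c$ use (7.9) and (i). ∎

### 7.4 Proofs for Section 3

**Proof of Theorem 3.1.** Take $\bar p=p+\hat p$. For $t\in h\mathbb N_0$, put
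$$H_t=\mathbb P(\tau\le t,\ |Z(\tau)|=b)+\mathbb E[\hat u(\hat Z(t));\ \tau>t].$$
Then $H_0=\hat p$. Since $\tau<\infty$ almost surely by (F3), $H_t\to p$.

On $\{\tau>t\}$, let $O_t$ be $1$ or $0$ if $Z$ succeeds or fails during $[t,t+h]$. Let $\hat O_t$ be $1$ or $0$ according to which of its success and failure sets $\hat Z$ visits first during $[t,t+h]$. If no such event occurs, the variable in question is set to $\hat u(\hat Z(t+h))$. Since $\mathbb E[\hat O_t\mid\mathcal F_t]=\hat u(\hat Z(t))$, summing the increments of $H$ gives
$$p-\hat p=\sum_{t\in h\mathbb N_0}\mathbb E[O_t-\hat O_t;\ \tau>t].\tag{7.13}$$

Let $\omega_t=\operatorname{osc}(\psi,[t,t+1])$. If $O_t\ne\hat O_t$, one of the two processes meets a barrier, and $|Z(t)|$ is within $C(1+|D(t)|+\omega_t)$ of that barrier. If only the lower barrier is met, then $|O_t-\hat O_t|\le\hat u(\hat Z(t+h))$. In either case Lemma 4.1(i) yields
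$$|O_t-\hat O_t|\le f(Z(t))\,e^{C(1+|D(t)|+\omega_t)}.$$
By Proposition 4.2(i), the terms with $|D(t)|>r$ contribute a negligible multiple of $\bar p$. By Proposition 4.1 for the empty word, so do those for which the path is not tame on $[(t-1)^+,t+1]$. In the remaining terms, (F1) gives $|Z-\hat Z|\le Cr$ on $[t,t+1]$.

*Cells away from the faces.* Suppose that $y=Z(t)\ge\rho_0\mathbf 1$. On a tame cell neither process is reflected, so $Z-\hat Z$ equals $q=RD(t)$ at its grid points. If $|y|$ is farther than $\rho_0$ from both levels, then $O_t=\hat O_t$.

Near the upper level, apply Lemma 4.6 with $x=b-|y|$ and $v=1-\hat u(y+\cdot)$. Near the lower level, apply its version for $-\mathbf 1$, with $x=|y|-a$ and $v=\hat u(y+\cdot)/(C\hat p)$. In both cases we set $v=0$ outside the unit ball and wherever $\hat u$ is undefined. We have $f\ge c$ near the upper level and $f\ge c\hat p$ near the lower level. Hence
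$$\mathbb E[O_t-\hat O_t\mid\mathcal F_t]=f(y)\bigl[Ch^{-1/2}\phi(y)\,\mathbf 1\cdot RD(t)+\mathcal R_t\bigr],$$
where $\phi$ is deterministic, $|\phi|\le1$, and
$$|\mathcal R_t|\lesssim\delta\eta/h+\delta h^{-1/2}\,1\{\operatorname{dist}(|y|,\{a,b\})<\rho\}.$$
By Proposition 4.2, the total contribution of these cells to (7.13) is $\lesssim\bar p\,\delta\,\Delta^{\kappa_1}h^{-2}$ in absolute value.

*Cells near a face.* Suppose that $\min_iZ_i(t)<\rho_0$, the cell is tame, and $O_t\ne\hat O_t$. Let $T$ be the first grid time from $t+h$ on at which $\hat Z$ lies in its success or failure set, truncated at $t+2\ell$.

At the upper level, $\max_{[t,t+h]}|Z|$ is within $r'$ of $b$, and
$$|O_t-\hat O_t|=1-\hat u(\hat Z(t+h))=\mathbb E[1-\hat u(\hat Z(T))\mid\mathcal F_{t+h}].$$
On a tame path, $1-\hat u(\hat Z(T))$ vanishes unless $|Z|\le b+r'$ on $[t+h,t+2\ell]$.

At the lower level, $\min_{[t,t+h]}|Z|$ is within $r'$ of $a$, and $|O_t-\hat O_t|=\mathbb E[\hat u(\hat Z(T))\mid\mathcal F_{t+h}]$. On a tame path, $\hat u(\hat Z(T))$ is at most $C\hat p$, and it vanishes unless $|Z|\ge a-r'$ on $[t+h,t+2\ell]$. By Lemma 4.1(i), paths that are not tame again contribute a negligible multiple of $\bar p$.

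Group the cells into blocks $[s,s+\ell]$ with $s\in\ell\mathbb N_0$. Tame paths do not meet a barrier in the first block. In a later block that contributes, $|Z(s-\ell)|$ is within $C/\lambda$ of the level concerned. The largest coordinate $j$ of $Z(s-\ell)$ then stays positive up to time $s+2\ell$, so $Z=Z^{s-\ell,j}$ on that interval.

Since $\tau>t$, the contributing cells of the block are among those counted in Lemma 4.4, with $(U,x)=(|Z|,b)$ or $(-|Z|,-a)$. Their weights, $1$ and $C\hat p$ respectively, are at most $Cf(Z(s-\ell))$. Lemmas 4.4 and 4.1(ii) bound the total contribution by
$$C\lambda^C(\delta h^{\kappa_2}+\Delta h^{-4})\sum_{s\in\ell\mathbb N_0}\mathbb E[f(Z(s));\ \tau>s]\lesssim\bar p\,(\delta h^{\kappa_2}+\Delta h^{-4}).$$

*Conclusion.* Combining the two cases,
$$|p-\hat p|\lesssim(p+\hat p)\,\delta\,\bigl(\Delta^{\kappa_1}h^{-2}+h^{\kappa_2}+\delta h^{-4}\bigr).$$
Take $\varepsilon=\kappa_1/4$. Then $|p-\hat p|\le C(p+\hat p)\Delta^{1/2+\kappa}$ for some $\kappa>0$. For small $\Delta$ this implies $\hat p\le2p$, and the theorem follows. ∎

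**Proof of Proposition 3.1.** Drive both SRBMs by the same $\psi$, and let $S(a,b)$ be the success event of the one started at $z$. After multiplying $x$ by a constant, (F1) shows that both success events contain $S(a+x,b+x)$ and are contained in $S(a-x,b-x)$. The same is true of $S(a-x,b+x)$, whose probability we denote by $p_*$. It thus suffices to prove
$$\mathbb P\bigl(S(a-x,b-x)\setminus S(a+x,b+x)\bigr)\le Cxp_*.\tag{7.14}$$

Let $T$ be the exit time of $|Z|$ from $(a-x,b+x)$. We use Lemma 4.1 for these two levels, with $\bar p=p_*$. On the event in (7.14), one of the following holds.

- The exit is at the bottom, and the maximum of $|Z|$ on $[0,T]$ is within $x$ of $b$.
- The exit is at the top, and the minimum of $|Z|$ on $[0,T]$ is within $x$ of $a$.

Let $t$ be a time at which this extremum is attained, and let $s=\lfloor t\rfloor$ and $s'=(s-1)^+$. Let $H$ be the Hölder seminorm of order $1/3$ of $\psi$ on $[s',s+2]$, and suppose that $m-1\le H<m$.

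Partition this window into intervals of length $\ell_m=1/\lceil C_3m^3\rceil$. Let $J$ be the one containing $t$, and $J^-$ its predecessor. If $C_3$ is large, $Z$ moves by less than $1/(8dK)$ within time $2\ell_m$ of $t$. Hence $J^-$ exists, $J^-\cup J\subset(0,T)$, and some coordinate $j$ is positive on $J^-\cup J$. The extremum over $J$ of $\mathbf 1\cdot Z^{\inf J^-,j}$ is therefore within $x$ of the level.

Fix $s,m,J$ and $j$. Let $\nu$ be the increment of $W_j$ over $J^-$. Obtain $\psi^0$ from $\psi$ by subtracting from $\psi_j$ the ramp that goes linearly from $0$ to $\nu$ on $J^-$. Then $\psi^0$ is independent of $\nu$, its seminorm $H^0$ has Gaussian tails uniformly, and $H\le H^0+|\nu|\ell_m^{-1/3}$.

Given $\psi^0$, the condition on the extremum confines $\nu$ to an interval of length $2x$, by (F4). Since $H\ge m-1$, either $H^0\ge(m-1)/2$ or $|\nu|\ge(m-1)\ell_m^{1/3}/2$. Using the Gaussian density of $\nu$ and summing over $J$ and $j$, we find that the two conditions hold with probability at most $Cxe^{-cm^2}$, given $\mathcal F_{s'}$.

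On this event $|Z(s')|$ is within $Cm$ of the level concerned. In the second case the process must also exit at the top. Given $\mathcal F_{s+2}$, this has probability $u(Z(T\wedge(s+2)))\le e^{Cm}p_*$. Thus the left side of (7.14) is at most
$$\sum_{s\ge0}\mathbb E[f(Z(s'));\ T>s']\sum_{m\ge1}Cx\,e^{Cm-cm^2}\le Cxp_*.\qquad∎$$

**Proof of Theorem 3.2.** For small $\Delta$, the shifted data in the denominator of (3.1) are $2K$-admissible, and their starting point is at least $\beta\delta\sigma$. The corrected scheme for these data is $Z^\Delta+\beta\delta\sigma$, and its probability of success is $p^\Delta(z;a,b)$. Theorem 3.1 gives (3.1), and Proposition 3.1 then gives (3.2). ∎
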